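# Entrywise posterior inference under scale-mixed inverse Wishart priors in growing dimensions: variance inflation and a re-entrant phase transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diagonal scale mixtures of inverse Wishart priors, such as the Huang–Wand prior, are designed to be non-informative about each variance and correlation. The prior they induce on these parameters does not depend on the dimension $q$. We ask whether the posterior of a single variance or correlation is equally unaffected by $q$, and show that it is not. For $n$ Gaussian observations and every $q\to\infty$ with $\log q=o(n)$, we find the exact asymptotic posterior location of the scale parameters. They bias every variance upwards, by an amount that is not monotone in $q$. Under the Huang–Wand prior with fixed hyperparameters, credible intervals for a variance have nominal coverage if $q\ll n^{1/2}$ or $q\gg n^{3/2}$, and coverage tending to zero if $n^{1/2}\ll q\ll n^{3/2}$. Under log-normal or diffuse Huang–Wand mixing, the posterior doubles every variance and halves every correlation when $n\ll q\ll n^2/\log n$. For mixing densities that are log-concave on the logarithmic scale, we give necessary and sufficient tail conditions for entrywise consistency, and for an entrywise Bernstein–von Mises theorem, to hold in all these dimensions. The plain inverse Wishart prior has both properties.

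## 1. Introduction

The inverse Wishart (IW) prior for a $q\times q$ covariance matrix $\Sigma$ is conjugate, but it puts little mass near small variances and can therefore overestimate them [1, 7]. A common remedy is to give the IW prior a random diagonal scale matrix $\Delta$. Huang and Wand [8] take gamma entries, which makes each standard deviation half-$t$. O'Malley and Zaslavsky [13] take log-normal entries, and Bouriga and Féron [3] study related hierarchical models. Following Sarkar, Khare and Ghosh [15], we call these diagonal scale-mixed inverse Wishart (DSIW) priors.

The existing theory for growing $q$ mainly concerns the whole matrix. In [15], DSIW posteriors are shown to contract in spectral norm at the rate $\sqrt{q/n}$ when $q=o(n)$, just as IW posteriors do, and to be inconsistent in that norm when $q/n$ has a positive limit. Sarkar, Khare, Ghosh and Wand [16] prove a Bernstein–von Mises (BvM) theorem under DSIW priors when $q^5=o(n)$. For a single entry of $\Sigma$, Gao and Zhou [6] prove a BvM theorem under the IW prior when $q=o(n)$. In models with one scalar scale parameter, Tsukuma [18] estimates that parameter by marginal likelihood, and Kim and Lee [9] prove its posterior concentration in a factor model where the prior degrees of freedom exceed $q$ by a multiple of $q$.

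DSIW priors were introduced for the sake of individual variances and correlations, and these can be estimated at the rate $n^{-1/2}$ whatever $q$ is. The DSIW prior of $\Sigma_{11}$ is also the same for every $q$. It is therefore natural to ask: *does the posterior of one variance depend on how many other variables were recorded?* Under the IW prior it does not. Under a DSIW prior the other variables act through $\Delta$, and the spectral norm results do not resolve their effect.

We determine this effect. The posterior of $\Delta$ concentrates at a nonrandom matrix $\Delta^*$, which we identify for $q=O(n)$ (Theorem 4.1) and for $q/n\to\infty$ (Theorem 4.2). The posterior of $\Sigma$ then concentrates entrywise at $\Sigma_0+\Delta^*/n$, where $\Sigma_0$ is the true covariance matrix (Theorem 5.1). For fixed hyperparameters the consequences are as follows.

| Prior on the entries $\delta$ of $\Delta$ | Entrywise BvM fails for | Entrywise consistency fails for |
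|---|---|---|
| Point mass (plain IW) | no $q$ | no $q$ |
| Gamma (Huang–Wand) | $n^{1/2}\lesssim q\lesssim n^{3/2}$ | $q\asymp n$ |
| Log-normal, $\operatorname{var}(\log\delta)=s^2$ | $n^{1/2}\lesssim q$, up to $s^2n^2/\log n$ | $n\lesssim q$, up to $s^2n^2/(2\log n)$ |
| Tail $\exp(-\delta^\beta)$ with $\beta>2$ | no $q$ | no $q$ |

Thus validity is lost and then regained as variables are added. For entries of $\Sigma$, the sufficient condition $q^5=o(n)$ of [16] is replaced by a necessary and sufficient one. Theorem 6.1 characterizes the mixing densities for which validity is never lost.

Our proofs use the fact that each coordinate of the posterior score of $\log\Delta$ is monotone in the other coordinates. This allows a maximum principle to be applied to a posterior draw. Looking at an extreme coordinate is an idea from the analysis of robust scatter estimators by Couillet, Pascal and Silverstein [4]; see also [14]. Lemma 7.3 is a version of the standard deterministic equivalent for sample covariance resolvents [17], which we prove in the relative form needed here. For $q\gg n$ we use a Doeblin-type contraction, based on an overlap condition similar in spirit to the expansion conditions in [10].

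Sections 2 and 3 describe the model and the priors. Sections 4–6 state the results, Section 7 proves them, and Section 8 concludes.

*Notation.* We write $a_n\lesssim b_n$, $a_n\ll b_n$, $a_n\asymp b_n$ and $a_n\sim b_n$ when $a_n/b_n$ is bounded, tends to $0$, is bounded away from $0$ and $\infty$, and tends to $1$, respectively. For a matrix $M$, $\|M\|$ is the spectral norm, $\|M\|_{\max}$ is the largest absolute entry, and $M_J$ is the principal submatrix indexed by $J$. The entries of $\Sigma_0$ and $\Sigma_0^{-1}$ are $\sigma_{ij}$ and $\omega_{ij}$. The standard normal distribution function is $\Phi$. The positive constants $c,C$ do not depend on $n$ and may change between occurrences.

## 2. Preliminaries and model formulation

The rows of the $n\times q$ matrix $Y$ are i.i.d. $N_q(0,\Sigma_0)$ under $\mathbb P_0$, and $S=Y^TY$. Both $q$ and $\Sigma_0$ depend on $n$. The working model takes the rows to be i.i.d. $N_q(0,\Sigma)$. Multi-response regression with a design of rank $p$ and a flat prior on the coefficients reduces exactly to this model, with $n-p$ in place of $n$ and $S$ the residual sum of squares matrix.

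The symbol $o_P$ and the phrase *with high probability* refer to the joint law in which $Y\sim\mathbb P_0$ and the parameters are drawn from the posterior $\Pi(\cdot\mid Y)$. So an event $E_n$ holds with high probability if $E_{\mathbb P_0}\Pi(E_n^c\mid Y)\to0$.

**Definition 2.1 (Entrywise consistency).** The posterior is entrywise consistent if $\|\Sigma-\Sigma_0\|_{\max}=o_P(1)$.

For an index set $J$ of size $r$, let $\Xi$ be a symmetric $r\times r$ matrix whose entries on and above the diagonal are independent centred normals, with variance $2$ on the diagonal and $1$ above it. Put $\Xi_J=\Sigma_{0,J}^{1/2}\,\Xi\,\Sigma_{0,J}^{1/2}$. This is the usual normal approximation to $\sqrt n(S_J/n-\Sigma_{0,J})$.

**Definition 2.2 (Entrywise BvM property).** The posterior has this property if, for every sequence of index sets $J$ of fixed size, the total variation distance between the posterior law of $\sqrt n(\Sigma_J-S_J/n)$ and the law of $\Xi_J$ is $o_P(1)$.

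## 3. Prior and posterior distributions

### 3.1. The DSIW prior

Fix $\nu>0$ and put $m=\nu+q-1$ and $N=n+m$. The prior is
$$
\Sigma\mid\Delta\sim IW(m,\Delta),\qquad \Delta=\operatorname{diag}(\delta_1,\dots,\delta_q),\qquad \delta_i\overset{\text{i.i.d.}}{\sim}\pi .
$$
The constant $c_\nu$ of [15] has been absorbed into $\Delta$. We take $\pi$ to be a positive, continuously differentiable probability density on $(0,\infty)$, and describe it by
$$
h(\delta)=-2\,\frac{d\log\{\delta\pi(\delta)\}}{d\log\delta}.
$$
The function $h$ is nondecreasing exactly when $\log\delta_i$ has a log-concave density. The main examples are the following.

- *Generalized gamma:* $h(\delta)=-2a_0+(\delta/A)^\beta$, that is, $\pi(\delta)\propto\delta^{a_0-1}\exp\{-(\delta/A)^\beta/(2\beta)\}$. The Huang–Wand prior has $\beta=1$ and $a_0=1/2$, and $A$ is $\nu$ times the square of its half-$t$ scale.
- *Log-normal:* $h(\delta)=2(\log\delta-\mu)/s^2$.
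- *Half-$t$ prior on $\sqrt\delta$:* $h$ is increasing and bounded.

### 3.2. Posterior distributions

The following facts are standard; see [15, Lemma 3.1] and [11, Theorems 3.2.11 and 3.2.12].

**Lemma 3.1.** *The posterior is proper, $\Sigma\mid\Delta,Y\sim IW(N,S+\Delta)$, and*
$$
\pi(\Delta\mid Y)\propto|S+\Delta|^{-N/2}\prod_{i=1}^q\delta_i^{m/2}\pi(\delta_i).
$$
*Given $(\Delta,Y)$, we have $\Sigma_J\sim IW(n+\nu+|J|-1,\,S_J+\Delta_J)$, and $v^T(S+\Delta)v/v^T\Sigma v\sim\chi^2_{n+\nu}$ for every $v\ne0$.*

In particular $\Sigma_{ii}=(S_{ii}+\delta_i)/\chi^2_{n+\nu}$, so entrywise inference depends on the size of $\delta_i$.

## 4. Posterior concentration for $\Delta$

We begin with the assumptions.

**Assumption 1.** $q\to\infty$ and $\log q=o(n)$.

The second condition is the usual one for consistency of $S/n$ in the max norm.

**Assumption 2.** The eigenvalues of $\Sigma_0$ lie in $[k,1/k]$ for a fixed $k\in(0,1]$.

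This condition is also used in [6, 15, 16].

**Assumption 3.** $h(\delta)=g(\delta)+(\delta/A)^\beta$. Here $\beta>0$ is fixed, and $g$ is a fixed continuous nondecreasing function with $|g(\delta)|\le C(1+|\log\delta|)$. The scale $A=A_n\in[A_0,\infty]$ may depend on $n$, where $A_0>0$ is fixed.

All the examples above are covered, the last two with $A=\infty$. Letting $A_n\to\infty$ describes the diffuse choices recommended in [8].

We treat $q=O(n)$ and $q/n\to\infty$ separately. Every subsequence has a further subsequence of one of these two kinds, so no sequence of dimensions is left out.

**Theorem 4.1 (Location of $\Delta$ when $q=O(n)$).** *Suppose Assumptions 1–3 hold and $q=O(n)$. The equations*
$$
(n+q)\,\delta_i\big[(T\Sigma_0+\Delta)^{-1}\big]_{ii}+(\delta_i/A)^\beta=q\quad(1\le i\le q),\qquad (n+q)T+\sum_{i=1}^q(\delta_i/A)^\beta=n^2 \tag{4.1}
$$
*have a unique positive solution $(T^*,\Delta^*)$, and under the posterior*
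$$
\max_i|\delta_i/\delta_i^*-1|=o_P(1).
$$
*Moreover, the following hold uniformly in $i$.*

*(a) $\delta_i^*\asymp\min(q,Aq^{1/\beta})$.*

*(b) If $q=o(n)$, then $\delta_i^*$ is asymptotic to the root of $\omega_{ii}\delta+(\delta/A)^\beta=q$.*

*(c) If $Aq^{1/\beta}/q\to\infty$, in particular if $A=\infty$, then $\delta_i^*\sim\rho_i\,nq/(n+q)$ for some $\rho_i\in[1/\omega_{ii},\sigma_{ii}]$.*

For diagonal $\Sigma_0$, part (c) gives $\delta_i^*/n\sim\sigma_{ii}\,q/(n+q)$.

**Theorem 4.2 (Location of $\Delta$ when $q/n\to\infty$).** *Suppose Assumptions 1–3 hold and $q/n\to\infty$. The equation*
$$
\psi_n(\tau):=n\tau+\sum_{j=1}^q h(\tau\sigma_{jj})=n(n+\nu-1) \tag{4.2}
$$
*has a unique positive root $\tau_n$. With $\delta_i^*=\tau_n\sigma_{ii}$, we have $\max_i|\delta_i/\delta_i^*-1|=o_P(1)$.*

*Remark.* Equation (4.2) shows why the effect is not monotone in $q$. The likelihood pushes the common level $\tau$ towards $n$, with a strength of order $n^2$ that has stopped growing with $q$. The prior resists with $q$ terms, and so it eventually prevails. Another way to see this is through the symmetry of the matrix-$t$ distribution [5]. The law of $Y$ given $\Delta$ is also obtained by drawing $\Lambda\sim IW(\nu+n-1,I_n)$ and then independent *columns* from $N_n(0,\delta_i\Lambda)$. When $q\gg n$, the data can hardly separate the level of $\Delta$ from the level of $\Lambda$, and the two priors decide it.

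## 5. Entrywise inference for $\Sigma$

Let $\Delta^*$ be given by Theorem 4.1 or Theorem 4.2, and put $b_n=\max_i\delta_i^*$. In both cases $\delta_i^*\asymp b_n$ uniformly in $i$.

**Theorem 5.1 (Bias and coverage).** *Under the hypotheses of Theorem 4.1 or Theorem 4.2, the following hold.*

*(a) $\|\Sigma-\Sigma_0-\Delta^*/n\|_{\max}=o_P(1+b_n/n)$. The posterior is entrywise consistent if and only if $b_n=o(n)$.*

*(b) If $b_n=O(\sqrt n)$ and $|J|$ is fixed, the total variation distance between the posterior law of $\sqrt n(\Sigma_J-S_J/n)$ and the law of $\Xi_J+\Delta_J^*/\sqrt n$ is $o_P(1)$.*

*(c) The entrywise BvM property holds if and only if $b_n=o(\sqrt n)$.*

*(d) If $\delta_i^*/(\sigma_{ii}\sqrt{2n})\to\theta\in[0,\infty]$, the coverage of the equal-tailed $1-\alpha$ credible interval for $\Sigma_{ii}$ tends to*
$$
\Phi(z-\theta)-\Phi(-z-\theta),\qquad z=\Phi^{-1}(1-\alpha/2).
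$$

For example, take $\Sigma_0=I$ and log-normal mixing. The limiting coverage of a 95% interval is about $0.71$ when $q\sim2\sqrt n$, and about $0.06$ when $q\sim5\sqrt n$. There is no conflict with [15], because for $q=o(n)$ the bias is $O(q/n)$, which is smaller than the spectral norm rate $\sqrt{q/n}$.

Assumptions 1 and 2 are in force in the next three corollaries.

**Corollary 5.2 (Generalized gamma mixing).** *Let $a_0,A,\beta$ be fixed and put $\tilde q=\min(q,n^2/q)$. Then*
$$
b_n\asymp\min\{q,\ n,\ (1+\tilde q)^{1/\beta}\}.
$$
*For $\beta=1$, which includes the Huang–Wand prior, the entrywise BvM property holds if and only if $\tilde q=o(\sqrt n)$, and entrywise consistency holds if and only if $\tilde q=o(n)$. In this case, with $\bar\sigma=\operatorname{tr}(\Sigma_0)/q$,*
$$
\delta_i^*\sim\frac{q}{\omega_{ii}+1/A}\quad\text{if }q\ll n,\qquad\qquad
\delta_i^*\sim\frac{A\sigma_{ii}}{\bar\sigma}\Big(\frac{n^2}{q}+2a_0\Big)\quad\text{if }q\gg n .
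$$

So under the Huang–Wand prior, the dimensions $q$ and $n^2/q$ give biases of the same order.

**Corollary 5.3 (Log-normal mixing).** *Let $\mu$ and $s$ be fixed. If $q=O(n)$, then $b_n\asymp q$. If $q/n\to\infty$ and $2q\log n/(s^2n^2)\to\kappa\in[0,\infty]$, then*
$$
\frac{\tau_n}{n}\to\max(1-\kappa,0),\qquad \frac{\log\tau_n}{\log n}\to\min(1,1/\kappa).
$$
*In the latter regime, entrywise consistency holds if and only if $\kappa\ge1$. The entrywise BvM property holds if $\kappa>2$, and the coverage in Theorem 5.1(d) tends to zero if $\kappa<2$.*

**Corollary 5.4 (Doubling of variances).** *Suppose Assumption 3 holds, $n\ll q\ll n^2/\log n$, and $q(n/A_n)^\beta=o(n^2)$. Then*
$$
\max_i|\Sigma_{ii}-2\sigma_{ii}|=o_P(1),\qquad
\max_{i\ne j}\left|\frac{\Sigma_{ij}}{\sqrt{\Sigma_{ii}\Sigma_{jj}}}-\frac12\,\frac{\sigma_{ij}}{\sqrt{\sigma_{ii}\sigma_{jj}}}\right|=o_P(1).
$$

The last hypothesis is automatic for log-normal and half-$t$ mixing. For the Huang–Wand prior it says that $A_n\gg q/n$. For generalized gamma mixing, multiplying $A$ by a factor is equivalent to dividing $\Sigma_0$ by that factor. The doubling therefore occurs when the true variances are small relative to the prior scale, which is the situation these priors were designed for.

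## 6. Mixing densities that are valid in every dimension

The next result does not need Assumption 3.

**Theorem 6.1 (Sharp tail conditions).** *Let $\pi$ be a fixed mixing density with $h$ nondecreasing.*

*(a) The posterior is entrywise consistent for every sequence $(q,\Sigma_0)$ satisfying Assumptions 1 and 2 if and only if $h(\delta)/\delta\to\infty$ as $\delta\to\infty$.*

*(b) The entrywise BvM property holds for every such sequence if and only if $h(\delta)/\delta^2\to\infty$ as $\delta\to\infty$.*

An exponential tail for $\delta$ is thus critical for consistency, and a Gaussian tail is critical for the BvM property. Both just fail. A point mass, or any fixed mixing distribution with bounded support, has both properties by Lemma 7.1 below.

## 7. Proofs of the results from Sections 4, 5 and 6

We use three standard inequalities [2]. For a smooth function $f$ of a standard Gaussian vector, $\operatorname{var}f\le E\|\nabla f\|^2$. If $f$ is $L$-Lipschitz, then $Ee^{\lambda(f-Ef)}\le e^{\lambda^2L^2/2}$. Finally, if $W=\sum_j\lambda_j\chi^2_{1,j}$ has independent terms with $0\le\lambda_j\le L$, then $P(|W-EW|>\varepsilon EW)\le2\exp(-c\varepsilon^2EW/L)$ for $0<\varepsilon<1$.

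The proofs rest on five lemmas. The first transfers information from $\Delta$ to $\Sigma$. We write $\delta_{\min}$ and $\delta_{\max}$ for the extreme diagonal entries of $\Delta$.

**Lemma 7.1.** *Under Assumptions 1 and 2, the following hold for any mixing distribution.*

*(a) $\|\Sigma-\Sigma_0-\Delta/n\|_{\max}=o_P(1+\delta_{\max}/n)$.*

*(b) Fix $|J|$ and $C$. Uniformly over $\Delta$ with $\delta_{\max}\le C\sqrt n$, the law of $\sqrt n(\Sigma_J-S_J/n)$ given $(\Delta,Y)$ is within $o_P(1)$ of the law of $\Xi_J+\Delta_J/\sqrt n$ in total variation.*

*Proof.* (a) Apply Lemma 3.1 and the identity $v^TSv=(v^T\Sigma_0v)\chi^2_n$ to the $O(q^2)$ vectors $v=e_i$ and $v=e_i\pm e_j$. Since $\log q=o(n)$, a union bound gives $v^T\Sigma v=(1+o_P(1))\,v^T(\Sigma_0+\Delta/n)v$ uniformly over these vectors. Polarization gives (a).

(b) Put $M=(S_J+\Delta_J)/n$ and $r=|J|$. By Lemma 3.1,
$$
\sqrt n(\Sigma_J-S_J/n)=\Delta_J/\sqrt n+M^{1/2}\Xi^{(n)}M^{1/2},\qquad \Xi^{(n)}=\sqrt n\,(nW^{-1}-I_r),
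$$
where $W$ is Wishart with $n+\nu+r-1$ degrees of freedom and scale $I_r$, independent of $(\Delta,Y)$. The density of $\Xi^{(n)}$ converges pointwise to that of $\Xi$, so the laws converge in total variation by Scheffé's lemma. Also $M-\Sigma_{0,J}=o_P(1)$ uniformly. The law of $M^{1/2}\Xi M^{1/2}$ is uniformly continuous in total variation as $M$ ranges over a compact set of positive definite matrices, which proves (b). ∎

Next we describe the posterior of $x=(\log\delta_1,\dots,\log\delta_q)$, regarding functions of $\Delta$ also as functions of $x$. Its density is proportional to $e^{-V(x)/2}$, where
$$
V(x)=N\log|S+\Delta|-m\sum_ix_i-2\sum_i\log\{\delta_i\pi(\delta_i)\}.
$$
Put $H_i(\Delta)=\delta_i[(S+\Delta)^{-1}]_{ii}$. The identity $1/(M^{-1})_{ii}=\min_{v_i=1}v^TMv$, valid for positive definite $M$, gives
$$
H_i=\frac{\delta_i}{\delta_i+r_i},\qquad r_i=\min_{v:\,v_i=1}\Big\{\|Yv\|^2+\sum_{j\ne i}\delta_jv_j^2\Big\}. \tag{7.1}
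$$
Hence $H_i$ is nondecreasing in $\delta_i$ and nonincreasing in every other $\delta_j$. The map $\lambda\mapsto H_i(\lambda\Delta)$ is nondecreasing. Multiplying $\delta_i$ by $e^{\pm\varepsilon}$ changes each of $H_i$ and $1-H_i$ by a factor in $[e^{-\varepsilon},e^\varepsilon]$.

Let $Y_{(i)}$ be the $i$th column of $Y$ and let $Q=(I_n+Y\Delta^{-1}Y^T)^{-1}$. Woodbury's identity gives $1-H_i=Y_{(i)}^TQY_{(i)}/\delta_i$ and $\sum_i(1-H_i)=n-\operatorname{tr}Q$. The scores $G_i=\partial V/\partial x_i$ therefore satisfy
$$
G_i=NH_i+h(\delta_i)-m=n+h(\delta_i)-N\,Y_{(i)}^TQY_{(i)}/\delta_i, \tag{7.2}
$$
$$
\sum_iG_i=\sum_ih(\delta_i)+N\operatorname{tr}Q-n(n+\nu-1). \tag{7.3}
$$

**Lemma 7.2.** *Suppose $h$ is nondecreasing, and let $v$ be one of the vectors $\pm e_i$ or $\pm(1,\dots,1)$. For every $Y$ and all $a,\varepsilon>0$,*
$$
\Pi\big(\partial_vV(x-\varepsilon v)\ge a\mid Y\big)\le e^{-a\varepsilon/2}.
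$$

*Proof.* By (7.2) and the monotonicity properties of $H_i$, the function $V$ is convex along $v$. On the set $E=\{x:\partial_vV(x)\ge a\}$ we thus have $V(x+\varepsilon v)\ge V(x)+a\varepsilon$. Integrating over $E$ gives $\Pi(E+\varepsilon v\mid Y)\le e^{-a\varepsilon/2}\Pi(E\mid Y)$. ∎

For positive diagonal $\Delta$, let $T(\Delta)$ be the unique positive zero of the increasing function
$$
f(T)=T+\operatorname{tr}\{T\Sigma_0(T\Sigma_0+\Delta)^{-1}\}-n,
$$
and put $\bar H_i(\Delta)=\delta_i[(T(\Delta)\Sigma_0+\Delta)^{-1}]_{ii}$.

**Lemma 7.3.** *Suppose Assumptions 1 and 2 hold and $q=O(n)$. If $\Delta$ is nonrandom and $\delta_{\min}/\log q\to\infty$, then $\max_i|H_i(\Delta)/\bar H_i(\Delta)-1|=o_P(1)$.*

*Proof.* Write $\Delta^{-1/2}\Sigma_0\Delta^{-1/2}=U\operatorname{diag}(c_j)U^T$ with $U$ orthogonal. Put $\zeta=\max_jc_j$, so that $\zeta\le1/(k\delta_{\min})=o(1/\log q)$. The matrix $X=Y\Delta^{-1/2}U$ has columns $\sqrt{c_j}\,z_j$, where the $z_j$ are independent $N_n(0,I)$ vectors. With $R=(I_q+X^TX)^{-1}$,
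$$
H_i=(URU^T)_{ii},\qquad \bar H_i=\sum_j\frac{U_{ij}^2}{1+c_jT(\Delta)},\qquad Q=(I_n+XX^T)^{-1}.
$$

For a unit vector $u$, the gradient of $u^TRu$ with respect to $X$ has Frobenius norm
$$
2\|XRu\|\,\|Ru\|\le\|XRu\|^2+\|Ru\|^2=u^TRu .
$$
So $\log u^TRu$ is a $\sqrt\zeta$-Lipschitz function of $(z_1,\dots,z_q)$. Gaussian concentration and a union bound give
$$
\max_i|H_i/EH_i-1|=o_P(1),\qquad ER_{jj}^2\le e^{2\zeta}(ER_{jj})^2 .
$$
Changing the sign of a column of $X$ preserves its law, so $ER$ is diagonal. It now suffices to show that $ER_{jj}\sim1/(1+c_jT(\Delta))$ uniformly in $j$.

Let $t=E\operatorname{tr}Q$. Jensen's inequality gives $t\ge n/(1+q\zeta)\to\infty$. The gradient of $\operatorname{tr}Q$ with respect to $X$ is $-2Q^2X$, whose squared Frobenius norm is at most $4\operatorname{tr}Q$. Hence $\operatorname{var}(\operatorname{tr}Q)\le4\zeta t$.

Let $Q_j$ be $Q$ computed without the $j$th column of $X$, and put $\xi_j=z_j^TQ_jz_j$. Then $R_{jj}=1/(1+c_j\xi_j)$ and $0\le\operatorname{tr}Q_j-\operatorname{tr}Q\le1$. Since $z_j$ is independent of $Q_j$,
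$$
E(\xi_j-t)^2=2E\operatorname{tr}Q_j^2+E(\operatorname{tr}Q_j-t)^2\le Ct .
$$
By the Cauchy–Schwarz inequality,
$$
\Big|ER_{jj}-\frac1{1+c_jt}\Big|=\frac{c_j\,|E\{(t-\xi_j)R_{jj}\}|}{1+c_jt}\le\frac{Cc_j\sqrt t}{1+c_jt}\,ER_{jj}.
$$
The factor multiplying $ER_{jj}$ is at most $C\sqrt\zeta$. So $ER_{jj}\sim1/(1+c_jt)$ uniformly, and the left side is at most $Cc_j\sqrt t/(1+c_jt)^2$.

Finally $t=n-\sum_j(1-ER_{jj})$, whence
$$
|f(t)|=\Big|\sum_j\Big(ER_{jj}-\frac1{1+c_jt}\Big)\Big|\le C\sqrt t\,f'(t).
$$
Since $f'\ge f'(t)/4$ on $(0,2t]$, it follows that $|T(\Delta)-t|\le C\sqrt t=o(t)$. ∎

**Lemma 7.4.** *Under the hypotheses of Theorem 4.1, the system (4.1) has a unique positive solution, and parts (a)–(c) of that theorem hold. Moreover, the functions*
$$
\Gamma_i(\lambda)=(n+q)\bar H_i(\lambda\Delta^*)+(\lambda\delta_i^*/A)^\beta
$$
*satisfy $\Gamma_i(1)=q$ and $\lambda\Gamma_i'(\lambda)\ge cq$ for $e^{-1}\le\lambda\le e$.*

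*Proof.* Summing the first $q$ equations of (4.1) shows that, in their presence, the last equation is equivalent to $T=T(\Delta)$. With $T=e^y$, the solutions are therefore the critical points of
$$
F(x,y)=(n+q)\{\log|e^y\Sigma_0+\Delta|+e^y-ny\}-q\sum_ix_i+\beta^{-1}\sum_i(\delta_i/A)^\beta .
$$
Expanding in principal minors gives
$$
|e^y\Sigma_0+\Delta|=\sum_J|\Sigma_{0,J}|\exp\Big(|J|y+\sum_{j\notin J}x_j\Big).
$$
Its logarithm is convex, and strictly convex except in the direction $(1,\dots,1)$. In that direction $e^y$ is strictly convex, so $F$ is strictly convex. Since $\Sigma_0\succeq kI$,
$$
F\ge\sum_i\{(n+q)\log(k+e^{x_i-y})-q(x_i-y)\}+(n+q)e^y-n^2y ,
$$
so $F$ is coercive. This proves existence and uniqueness.

Put $p_i=(\delta_i^*/A)^\beta$. As in (7.1), $\bar H_i(\Delta^*)=\delta_i^*/(\delta_i^*+T^*\rho_i)$, where
$$
\rho_i=\min_{v_i=1}\Big\{v^T\Sigma_0v+\frac1{T^*}\sum_{j\ne i}\delta_j^*v_j^2\Big\}\in[1/\omega_{ii},\sigma_{ii}]\subset[k,1/k].
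$$
So (4.1) can be written as
$$
\delta_i^*=T^*\rho_i\,\frac{q-p_i}{n+p_i},\qquad T^*=\frac{n^2-\sum_jp_j}{n+q}. \tag{7.4}
$$
This gives $p_i<q$ and $\delta_i^*\le q/k$. If $\delta_i^*\ge\delta_j^*$, then $p_i\ge p_j$, and hence $\delta_i^*/\delta_j^*\le\rho_i/\rho_j\le k^{-2}$.

Suppose that $\max_i\delta_i^*\le\eta\min(q,Aq^{1/\beta})$ for a small constant $\eta$. Then $p_i\le\eta^\beta q$, and (7.4) gives $\delta_i^*\ge kqn^2/\{4(n+q)^2\}$. This is a contradiction for small $\eta$, and (a) follows.

If $q=o(n)$, then $T^*\sim n$ and $1/\omega_{ii}\le\rho_i\le\{1+\max_j\delta_j^*/(kT^*)\}/\omega_{ii}$. So (7.4) gives $(1+o(1))\omega_{ii}\delta_i^*+p_i=q$, which proves (b). Under the hypothesis of (c) we have $p_i=o(q)$, and (7.4) proves (c).

It remains to bound the derivative. Write $(\Delta^*)^{-1/2}\Sigma_0(\Delta^*)^{-1/2}=U\operatorname{diag}(\mu_j)U^T$ and put $w=T(\lambda\Delta^*)/\lambda$. Then
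$$
\lambda w+\sum_j\frac{\mu_jw}{1+\mu_jw}=n,\qquad \bar H_i(\lambda\Delta^*)=\sum_j\frac{U_{ij}^2}{1+\mu_jw}.
$$
Differentiating the first identity gives $-d\log w/d\log\lambda\ge\lambda w/n$. Therefore
$$
\lambda\Gamma_i'(\lambda)\ge(n+q)\,\frac{\lambda w}{n}\,\min_j\frac{\mu_jw}{(1+\mu_jw)^2}+\beta\lambda^\beta p_i .
$$
If $Aq^{1/\beta}\le q$, then $p_i\ge cq$ by (a), and the second term suffices. Otherwise $\mu_j\asymp1/q$. Since $\lambda w\le n\le w(\lambda+\sum_j\mu_j)$, we have $w\asymp n$. The minimum is then of order $q/n$, and the first term suffices. ∎

**Lemma 7.5.** *Suppose Assumptions 1 and 2 hold and $q/n\to\infty$. Choose $\varepsilon=\varepsilon_n\to0$ with $\varepsilon^2n/\log q\to\infty$ and $\varepsilon^2q/n\to\infty$. Put $z_j=Y_{(j)}/\sqrt{\sigma_{jj}}$ and $c_0=1/25$. With high probability, for all $j$ and all unit vectors $v,w\in\mathbb R^n$,*
$$
\Big|\frac{\|z_j\|^2}{n}-1\Big|\le\varepsilon,\qquad
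\Big|\frac1q\sum_l(v^Tz_l)^2-1\Big|\le\varepsilon,\qquad
\sum_l\min\{(v^Tz_l)^2,(w^Tz_l)^2\}\ge c_0q .
$$

*Proof.* The first bound follows from a union bound over $j$. The rows of $Z=(z_1,\dots,z_q)$ are i.i.d. $N_q(0,P)$, where $P$ is a correlation matrix with $\|P\|\le k^{-2}$. For fixed $v$ we have $Z^Tv\sim N_q(0,P)$, so $\|Z^Tv\|^2$ differs from $q$ by more than $\varepsilon q/2$ with probability at most $2e^{-c\varepsilon^2q}$. A $1/4$-net of the sphere with at most $9^n$ points gives the second bound [19, Lemmas 5.2 and 5.4].

Put $\phi(v,w)=\sum_l\min(|v^Tz_l|,|w^Tz_l|)$. Both $v^Tz_l$ and $w^Tz_l$ are standard normal. Whatever their dependence, each term has mean at least
$$
\int_0^\infty\big(1-2t\sqrt{2/\pi}\big)_+\,dt>0.3 .
$$
As a function of the standard Gaussian matrix $ZP^{-1/2}$, the quantity $\phi(v,w)$ is $2\sqrt q/k$-Lipschitz. Hence $P\{\phi(v,w)<q/4\}\le e^{-cq}$.

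Take a union bound over the at most $201^{2n}=e^{o(q)}$ pairs from a $0.01$-net. Replacing $v,w$ by their nearest net points changes $\phi$ by at most $0.02\sqrt q\,\|Z\|\le0.03q$, by the second bound. So $\phi\ge q/5$ everywhere, and the Cauchy–Schwarz inequality gives the third bound. ∎

### 7.1. Proof of Theorem 4.1

By Lemma 7.4, only the concentration of $\Delta$ remains to be proved. Fix $\eta\in(0,1]$ and put $\varepsilon=q^{-1/4}$. Lemma 7.2 and a union bound show that, with high probability,
$$
G_i(x-\varepsilon e_i)<q^{3/4}\quad\text{and}\quad G_i(x+\varepsilon e_i)>-q^{3/4}\qquad\text{for all }i. \tag{7.5}
$$
By part (a), each $\delta_i^*$ lies between $cq^{\min(1,1/\beta)}$ and $Cq$. So Lemma 7.3 applies to the two nonrandom matrices $e^{\pm\eta}\Delta^*$. Also $g(\lambda\delta_i^*)=O(\log q)$ for $e^{-2}\le\lambda\le e^2$.

Let $M=\max_j\log(\delta_j/\delta_j^*)$ be attained at $j=i$, and suppose $M\ge\eta$. Then $\Delta\preceq e^M\Delta^*$, with equality in the $i$th coordinate. The monotonicity properties following (7.1) give
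$$
H_i(\Delta)\ge H_i(e^M\Delta^*)\ge H_i(e^\eta\Delta^*).
$$
Now use (7.2), Lemma 7.3, and the relations $N\sim n+q$ and $m\sim q$. With high probability,
$$
\begin{aligned}
G_i(x-\varepsilon e_i)&\ge e^{-\varepsilon}NH_i(e^\eta\Delta^*)+h(e^{\eta-\varepsilon}\delta_i^*)-m\\
&\ge(1-o(1))\,\Gamma_i(e^\eta)-q-o(q)\ \ge\ c\eta q ,
\end{aligned}
$$
where the last step is Lemma 7.4. This contradicts (7.5).

In the same way, suppose $\min_j\log(\delta_j/\delta_j^*)\le-\eta$, with the minimum attained at $i$. Then $H_i(\Delta)\le H_i(e^{-\eta}\Delta^*)$, and
$$
G_i(x+\varepsilon e_i)\le(1+o(1))\,\Gamma_i(e^{-\eta})-q+o(q)\le-c\eta q .
$$
This also contradicts (7.5). Hence $\max_j|\log(\delta_j/\delta_j^*)|<\eta$ with high probability. ∎

### 7.2. Proof of Theorem 4.2

If $h$ were nonnegative everywhere, $\delta\pi(\delta)$ would be nonincreasing and $\pi$ would not be integrable at $0$. So $g$ is negative near $0$. Since $A\ge A_0$, Assumption 3 implies:

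**(H)** $h$ is nondecreasing, $h(\delta_0)\le0$ for some fixed $\delta_0>0$, and $\inf_nh(\delta)>-\infty$ for each $\delta>0$.

Thus $\psi_n$ is continuous and strictly increasing, is at most $n\tau$ for small $\tau$, and tends to infinity. So $\tau_n$ exists, is unique, and is bounded away from zero. Steps 1–3 below use only (H).

Take $\varepsilon$ and $z_j$ from Lemma 7.5. Put
$$
u_j=\delta_j/\sigma_{jj},\qquad K=u_{\max}/u_{\min},\qquad B=\sum_jz_jz_j^T/u_j,
$$
so that $Q=(I+B)^{-1}$. Apply Lemma 7.2 with $a=\varepsilon n$ in all $2q+2$ directions, and use (7.2) and (7.3). Multiplying $\Delta$ by $e^{\pm\varepsilon}$ changes $\operatorname{tr}Q$ by a factor in $[e^{-\varepsilon},e^\varepsilon]$. Hence, with high probability, for all $i$,
$$
u_i\{n+h(e^{-\varepsilon}\delta_i)-\varepsilon n\}<e^\varepsilon Nz_i^TQz_i,\qquad
u_i\{n+h(e^\varepsilon\delta_i)+\varepsilon n\}>e^{-\varepsilon}Nz_i^TQz_i, \tag{7.6}
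$$
and
$$
\sum_jh(e^{-\varepsilon}\delta_j)+e^{-\varepsilon}N\operatorname{tr}Q-\varepsilon n\ <\ n(n+\nu-1)\ <\ \sum_jh(e^\varepsilon\delta_j)+e^\varepsilon N\operatorname{tr}Q+\varepsilon n . \tag{7.7}
$$
We work on the event where these inequalities and those of Lemma 7.5 hold. The rest of the argument is deterministic, and all $o(1)$ terms are uniform on this event. In particular,
$$
\frac{(1-\varepsilon)q}{u_{\max}}\,I\preceq B\preceq\frac{(1+\varepsilon)q}{u_{\min}}\,I . \tag{7.8}
$$

*Step 1: a contraction for the condition number of $Q$.* Given unit vectors $v,w$, choose numbers $m_l$ with $0\le m_l\le\min\{(v^Tz_l)^2,(w^Tz_l)^2\}$ and $\sum_lm_l=c_0q$. Put $L=\sum_lm_l/u_l$, so that $L\ge c_0q/u_{\max}$. Then
$$
\frac{v^TBv}{w^TBw}\le\frac{L+(1+\varepsilon-c_0)q/u_{\min}}{L+(1-\varepsilon-c_0)q/u_{\max}}\le\frac{c_0+(1+\varepsilon-c_0)K}{1-\varepsilon},
$$
because the middle expression is decreasing in $L$. The condition number of $Q$ is at most that of $B$, so it is at most $(1+o(1))\{c_0+(1-c_0)K\}$.

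*Step 2: $\delta_{\max}>\delta_0/e$.* Otherwise $h(e^\varepsilon\delta_j)\le0$ for every $j$, and (7.8) gives $N\operatorname{tr}Q\le Cn$. This violates the right inequality in (7.7) for large $n$.

*Step 3: all the $\delta_j$ are comparable.* Let $u_i=u_{\max}$ and $u_j=u_{\min}$. By Step 2, $\delta_i\ge k^2\delta_{\max}\ge c$, so $h(e^{-\varepsilon}\delta_i)\ge-C$. Divide the first inequality of (7.6) at $i$ by the second at $j$. Using Step 1 and $\|z_l\|^2\sim n$, we get
$$
K\le(1+o(1))\,\Theta\,\{c_0+(1-c_0)K\},\qquad
\Theta=\frac{n+h(e^\varepsilon\delta_j)+\varepsilon n}{n+h(e^{-\varepsilon}\delta_i)-\varepsilon n}. \tag{7.9}
$$
Since $c_0>0$, the bound $\Theta\le1+o(1)$ would force $K=1+o(1)$.

Suppose $K\ge e^2k^{-2}$. Then $\delta_i\ge e^2\delta_j$, so monotonicity of $h$ gives $\Theta\le1+o(1)$, a contradiction. Therefore $K<e^2k^{-2}$. Together with Step 2 and the left inequality in (7.7), this gives
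$$
c\le\delta_{\min}\le\delta_{\max}\le C\delta_{\min},\qquad h(\delta_{\min}/e)\le2n^2/q . \tag{7.10}
$$

*Step 4: $K=1+o(1)$.* The function $g$ is bounded below on $[c,\infty)$. So (7.10) gives $(e\delta_{\max}/A)^\beta\le C(1+n^2/q)=o(n)$. The first inequality in (7.6), with $Q\preceq I$, gives $\delta_{\max}\le Cq$. Hence $g(e^{\pm\varepsilon}\delta_l)=O(\log q)=o(n)$ for all $l$. It follows that $\Theta=1+o(1)$, and (7.9) gives $K=1+o(1)$.

*Step 5: the common level.* Put $\tau=u_{\min}$. By Step 4 and (7.8), $\operatorname{tr}Q\sim n\tau/(\tau+q)$. Since $h(e^{-\varepsilon}\delta_l)\ge-C$, the left inequality in (7.7) gives $N\operatorname{tr}Q\le C(n^2+q)$. Thus $\tau/(\tau+q)\le C(n/q+1/n)\to0$, and consequently $N\operatorname{tr}Q\sim n\tau$. Also $\varepsilon n=o(n\tau)$, because $\tau\ge c$.

For any fixed $\eta>0$ and all large $n$, (7.7) and monotonicity of $h$ now give
$$
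\psi_n(e^{-\eta}\tau)<n(n+\nu-1)<\psi_n(e^\eta\tau).
$$
Hence $|\log(\tau/\tau_n)|<\eta$. Together with Step 4, this proves the theorem. ∎

### 7.3. Proof of Theorem 5.1

Parts (a) and (b) follow from Lemma 7.1 and $\max_i|\delta_i/\delta_i^*-1|=o_P(1)$. For (b), note that $(\Delta_J-\Delta_J^*)/\sqrt n=o_P(1)$, and average Lemma 7.1(b) over the posterior of $\Delta$.

Suppose $\delta_i^*/(\sigma_{ii}\sqrt{2n})\to\theta$, and put $\xi=(S_{ii}/\sigma_{ii}-n)/\sqrt{2n}$, which is asymptotically $N(0,1)$. Recall that $\Sigma_{ii}=(S_{ii}+\delta_i)/\chi^2_{n+\nu}$, with the denominator independent of $(\Delta,Y)$. The central limit theorem gives
$$
\Pi(\Sigma_{ii}\le\sigma_{ii}\mid Y)=\Phi(-\xi-\theta)+o_P(1),\qquad
\Pi(\Sigma_{ii}\le S_{ii}/n\mid Y)=\Phi(-\theta)+o_P(1). \tag{7.11}
$$
The credible interval covers $\sigma_{ii}$ exactly when the first probability lies in $[\alpha/2,1-\alpha/2]$. This proves (d).

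Sufficiency in (c) follows from (b). If $b_n\ne o(\sqrt n)$, then (7.11) holds with $i=1$ and some $\theta\in(0,\infty]$ along a subsequence. The BvM property would require the second probability in (7.11) to tend to $1/2$, so it fails. ∎

### 7.4. Proofs of Corollaries 5.2–5.4

For $q=O(n)$, the claims follow from parts (a) and (b) of Theorem 4.1. Now let $q/n\to\infty$.

For generalized gamma mixing, (4.2) reads
$$
n\tau+\tau^\beta A^{-\beta}\sum_j\sigma_{jj}^\beta=n(n+\nu-1)+2a_0q .
$$
Hence $\tau_n\asymp\min\{n+q/n,\,(1+n^2/q)^{1/\beta}\}\asymp\min\{n,\,(1+n^2/q)^{1/\beta}\}$. For $\beta=1$ the equation is linear, and solving it gives the stated formula.

For log-normal mixing, put $\kappa_n=2q\log n/(s^2n^2)$. Then
$$
\frac{\psi_n(\tau)}{n^2}=\frac\tau n+\kappa_n\,\frac{\log\tau+O(1)}{\log n}.
$$
At $\tau=tn$ with $t>0$, this tends to $t+\kappa$. At $\tau=n^t$ with $0<t<1$, it tends to $\kappa t$. Since $\psi_n$ is increasing, $\psi_n(\tau_n)/n^2\to1$, and $\tau_n\ge c$, the two limits in Corollary 5.3 follow.

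Under the hypotheses of Corollary 5.4, $\psi_n(tn)/n^2\to t$ for every $t>0$. So $\tau_n\sim n$.

In each case, the remaining assertions follow from Theorem 5.1. ∎

### 7.5. Proof of Theorem 6.1

Let $\ell=1$ for part (a) and $\ell=2$ for part (b). Property (H) holds, by the integrability argument at the start of Section 7.2.

*Sufficiency.* Suppose $h(\delta)/\delta^\ell\to\infty$. By Lemma 7.1, it is enough to show that $\delta_{\max}=o_P(n^{1/\ell})$. By passing to subsequences, we may treat the two regimes separately.

If $q=O(n)$, apply Lemma 7.2 with $a=n$ and $\varepsilon=1$. With high probability, $h(\delta_i/e)-m\le G_i(x-e_i)<n$ for all $i$. So $h(\delta_{\max}/e)=O(n)$, which gives the claim.

If $q/n\to\infty$, then (7.10) gives $h(\delta_{\min}/e)=o(n)$ and $\delta_{\max}\le C\delta_{\min}$ with high probability. This again gives the claim.

*Necessity.* Suppose $h(t)\le C_1t^\ell$ along a sequence $t\to\infty$, where $C_1>0$. Take $\Sigma_0=I$ and $q=\lfloor n/2\rfloor$, and consider the sample sizes $n=\lceil4(5+C_1)t^\ell\rceil$. By (7.1), for every $\Delta$,
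$$
r_1\ge\min_{v_1=1}\|Yv\|^2 .
$$
The right side has the $\chi^2_{n-q+1}$ distribution, so it exceeds $n/3$ with high probability. On that event, $\delta_1\le t/e$ implies, for large $n$,
$$
G_1(x+e_1)\le\frac{3Nt}{n}+C_1t^\ell-m\le\frac n4-m\le-\frac n5 .
$$
By Lemma 7.2, this has posterior probability at most $e^{-n/10}$. Hence $\delta_1\ge cn^{1/\ell}$ with high probability.

For $\ell=1$, Lemma 7.1(a) shows that consistency fails. For $\ell=2$, the computation leading to (7.11) gives $\Pi(\Sigma_{11}\le S_{11}/n\mid Y)\le\Phi(-c)+o_P(1)$, so the BvM property fails. ∎

## 8. Discussion

A DSIW prior assigns the same distribution to $\Sigma_{11}$ in every dimension, yet appending independent variables can double the posterior value of that variance. Being non-informative for each marginal separately therefore does not make marginal posterior inference reliable. For the priors of [8] and [13], coverage starts to fail at $q\asymp\sqrt n$, well inside the range in which the posterior contracts at the usual spectral norm rate. When only a few entries are of interest, fitting the model to the corresponding columns alone avoids the problem and leaves their prior unchanged.

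The matrix-$F$ prior [12] replaces $\Delta$ by a Wishart matrix $\bar\Delta\sim W(\nu^*,\Psi)$ with $\nu^*>q-1$. Its posterior mean does not recover in high dimension. The two Wishart full conditionals in [15, Lemma 3.2] give
$$
E\big[\operatorname{tr}\{(\Sigma^{-1}+\Psi^{-1})\bar\Delta\}\mid Y\big]=q(m+\nu^*),\qquad
E\big[\operatorname{tr}\{\Sigma^{-1}(S+\bar\Delta)\}\mid Y\big]=qN .
$$
Subtracting yields $E[\operatorname{tr}(\Psi^{-1}\bar\Delta)\mid Y]\ge q(\nu^*-n)$. For $\Psi=I$, the posterior mean of the average variance is thus at least $(\nu^*-n)/(n+\nu-2)$, which diverges when $q/n\to\infty$. We have not determined the exact entrywise bias under this prior.

Our results are asymptotic. They assume Gaussian data, a well-conditioned $\Sigma_0$, a fixed $\nu$, and a common mixing density with monotone $h$. Models with strong factors are a natural next case, since there $YY^T$ is no longer close to a multiple of the identity and equation (4.2) would have to be modified.
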